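\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{bound}{Bound}[section]
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}

\title{Nearly Sharp Asymptotic Guarantees for the\\ Frank-Wolfe Method in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund and Grigas bounded the optimality gap of the Frank-Wolfe method by an explicit function of the step-sizes and the curvature constant. We determine how far this bound can be improved, as the number of iterations grows, on a fixed concave problem in $\mathbb{R}^n$ with Lipschitz gradient. For every predetermined step-size sequence with $\ba_k\to0$ and $0\le 1/\ba_{k+1}-1/\ba_k\le1$, the smallest factor by which the bound can be multiplied is $1-2/n+O(n^{-3/2}\ln n)$. The lower bound holds at all large iterations of a single problem, which depends on the step-sizes and on which all linear subproblems have unique solutions. In particular, the logarithm in the $O(\ln(k)/k)$ guarantee for simple averaging is necessary in every sufficiently large fixed dimension.
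\end{abstract}

\section{Introduction}

The Frank-Wolfe method \cite{fw} maximizes a smooth concave function over a compact convex set by solving one linear subproblem per iteration. It is often run with step-sizes chosen in advance, as in Dunn and Harshbarger \cite{dh}, Clarkson \cite{clarkson} and Jaggi \cite{jaggi}. Freund and Grigas \cite{fg} gave one guarantee that covers all such choices. In terms of the curvature constant $C_{h,Q}$, its leading term is $2C_{h,Q}/k$ for the rule $\ba_k=\frac2{k+2}$. For simple averaging, $\ba_k=\frac1{k+1}$, which includes the herding algorithm \cite{blo}, the leading term is $C_{h,Q}\ln(k)/(2k)$.

It is natural to suspect that these guarantees are pessimistic once the problem is fixed and $k$ is much larger than its dimension. The $\Omega(1/k)$ lower bounds of Jaggi \cite{jaggi} and Lan \cite{lan} need a dimension that grows with $k$. The classical examples of slow zigzagging, due to Canon and Cullum \cite{cc} and Wolfe \cite{wolfe}, concern line-search, and predetermined step-sizes can be much faster in that setting. Under regularity assumptions on a polytope, Bach \cite{bach} obtains the rate $O(1/k)$ for simple averaging and $O(1/k^2)$ for step-sizes $2/(k+1)$. Further accelerated rates appear in Wirth et al.\ \cite{wkp,wpp}, and Pokutta \cite{pokutta} proves an $o(1/k)$ rate on every fixed problem with a local dual sharpness property. The recent lower bounds of Halbey et al.\ \cite{halbey} and Grimmer and Liu \cite{gl} concern strongly convex sets and have order $1/k^2$. Bolte et al.\ \cite{bcp} construct fixed problems on which the iterates fail to converge. None of these works identifies the worst asymptotic optimality gap in a given dimension, or shows that the logarithm is needed there.

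Our first contribution is an improved guarantee. We consider vanishing step-sizes that decrease no faster than those of simple averaging. In Section \ref{sec-main} we show that on every fixed problem in $\mathbb{R}^n$ with Lipschitz gradient, the bound of \cite{fg} on the optimality gap can asymptotically be multiplied by $(1-(1+\sqrt n)^{-2})^2=1-2/n+O(n^{-3/2})$.

Our second and main contribution is that essentially nothing more can be gained. For each such step-size sequence and each large $n$, we construct in Section \ref{sec-lower} one problem in $\mathbb{R}^n$ whose optimality gap is, at all large iterations, at least $1-2/n-O(n^{-3/2}\ln n)$ times the bound of \cite{fg}. So that bound gives the correct rate in every large fixed dimension, its constant is the best one that is independent of the dimension, and the first-order correction is the same for all of these step-size rules. Section \ref{sec-steps} records the consequences for particular rules.

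\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, $e$ for the vector of ones, and $\mathbf 1[\cdot]$ for the indicator of a statement. An absolute constant depends on nothing, and in particular not on the step-sizes.

\section{The Frank-Wolfe Method in Fixed Dimension}\label{sec-main}

By a \emph{problem in $\mathbb{R}^n$} we mean $h^*=\max_{\lambda\in Q}h(\lambda)$, where $Q\subset\mathbb{R}^n$ is compact and convex and $h$ is concave with Lipschitz gradient on $Q$. From $\lambda_1\in Q$, the Frank-Wolfe method computes
\[
\tilde\lambda_k\in\arg\max_{\lambda\in Q}\nabla h(\lambda_k)^T\lambda\ ,\qquad
\lambda_{k+1}=\lambda_k+\ba_k(\tilde\lambda_k-\lambda_k)\ .
\]
The point $\lambda_1$ may come from a \emph{pre-start step}, which is a step of size $\ba_0=1$ from some $\lambda_0\in Q$. The curvature constant $C_{h,Q}$ is the least $C$ such that
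\[
h(\lambda+\alpha(\bar\lambda-\lambda))\ge h(\lambda)+\alpha\nabla h(\lambda)^T(\bar\lambda-\lambda)-\tfrac12C\alpha^2
\quad\text{for all }\lambda,\bar\lambda\in Q,\ \alpha\in[0,1]\ .
\]
It is subadditive in $h$ and monotone in $Q$. It is at most the Lipschitz constant of $\nabla h$ times the squared diameter of $Q$. The curvature constant of a convex function means that of its negative.

Define
\[
\beta_k=\prod_{i<k}\frac1{1-\ba_i}\ ,\quad
A_k=\ba_k\beta_{k+1}=\beta_{k+1}-\beta_k\ ,\quad
S_k=\sum_{i=1}^kA_i\ba_i\ ,\quad
E_k=\frac{S_k}{2\beta_{k+1}}\ .
\]
Here $\{A_k\}$ and $\{\beta_k\}$ are the dual averages sequences of \cite{fg}. We call $A_k$ the \emph{weight} of step $k$, because
\begin{equation}\label{weights}
\beta_{k+1}\lambda_{k+1}=\beta_k\lambda_k+A_k\tilde\lambda_k\ .
\end{equation}
Theorem 2.1 of \cite{fg} gives, for arbitrary step-sizes in $[0,1)$,
\begin{equation}\label{fgbound}
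h^*-h(\lambda_{k+1})\le\frac{h^*-h(\lambda_1)}{\beta_{k+1}}+C_{h,Q}E_k\ .
\end{equation}

We call a sequence $\{\ba_k\}\subset(0,1)$ \emph{regular} if
\[
\ba_k\to0\qquad\text{and}\qquad 0\le\frac1{\ba_{k+1}}-\frac1{\ba_k}\le1\quad\text{for all }k\ge1\ .
\]
The two inequalities say that the step-sizes do not increase and the weights do not decrease. Proposition \ref{regular} collects the elementary properties of regular sequences, which we use freely. One of them is $S_k\to\infty$, so the first term in \eqref{fgbound} is $o(E_k)$.

Our two theorems bound the ratio of the optimality gap to $E_k$.

\begin{theorem}\label{upper}
For every regular step-size sequence, every problem in $\mathbb{R}^n$, every starting point and every choice of subproblem solutions,
\[
\limsup_{k\to\infty}\frac{h^*-h(\lambda_{k+1})}{E_k}\le\left(1-\frac1{(1+\sqrt n)^2}\right)^2C_{h,Q}\ .
\]
\end{theorem}

\begin{theorem}\label{lower}
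There are absolute constants $c$ and $n_0$ with the following property. For every regular step-size sequence and every $n\ge n_0$, there are a problem in $\mathbb{R}^n$ with $C_{h,Q}>0$ and a point $\lambda_0\in Q$ such that, when the method is pre-started at $\lambda_0$, every subproblem has a unique solution and
\[
\liminf_{k\to\infty}\frac{h^*-h(\lambda_{k+1})}{E_k}\ge\left(1-\frac2n-\frac{c\ln n}{n^{3/2}}\right)C_{h,Q}\ .
\]
\end{theorem}

Both factors are $1-2/n+O(n^{-3/2}\ln n)$. The proof of \eqref{fgbound} discards two nonnegative quantities: the slack in the curvature inequality, and the excess of Wolfe's upper bound over $h^*$. To prove Theorem \ref{upper} we show that in fixed dimension they cannot both be negligible on average. Theorem \ref{lower} is proved in Section \ref{sec-lower}. In all proofs we minimize $f=h^*-h$ and write $x_k=\lambda_k$ and $v_k=\tilde\lambda_k$.\medskip

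\noindent{\bf Proof of Theorem \ref{upper}:}
Let $C=C_{h,Q}$, let $\ell_k$ be the linearization of $f$ at $x_k$, and put
\[
d_k=-\ell_k(v_k)\ ,\quad D_k=f(x_{k+1})-\ell_k(x_{k+1})\ ,\quad
\gamma_k=\frac{(\nabla f(x_{k+1})-\nabla f(x_k))^T(v_k-x_k)}{\ba_k}\ .
\]
All three are nonnegative, $\ell_k\ge-d_k$ on $Q$, and $\ell_k\le0$ at every optimal point. Since $f(x_{k+1})=(1-\ba_k)f(x_k)-\ba_kd_k+D_k$, we have
\begin{equation}\label{identity}
\beta_{K+1}f(x_{K+1})=f(x_1)+\sum_{k=1}^KA_k\left(D_k/\ba_k-d_k\right)\ .
\end{equation}

Let $\varphi(t)=(f-\ell_k)(x_k+t(v_k-x_k))$. For $\mu\in[0,1]$, convexity gives $\varphi(\ba_k)\le\varphi((1-\mu)\ba_k)+\mu\ba_k\varphi'(\ba_k)$. Hence
\begin{equation}\label{split}
D_k/\ba_k\le\tfrac12C\ba_k(1-\mu)^2+\mu\ba_k\gamma_k\ .
\end{equation}
Also $(\ell_{k+1}-\ell_k)(v)=D_k+(\nabla f(x_{k+1})-\nabla f(x_k))^T(v-x_{k+1})$. Because $\nabla f$ is Lipschitz, there is a constant $M$, depending on the problem, such that
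\begin{equation}\label{twin}
\ell_{k+1}(v)+d_k\ge\ba_k\left(\gamma_k-M\ba_k-M\|v-v_k\|\right)\quad\text{for all }v\in Q\ .
\end{equation}

Fix $\epsilon>0$. Let $\rho_k$ be the least $\rho\ge0$ with $\rho d_{k+1}+d_k\ge\ba_k(\gamma_k-\epsilon)$, and let $\rho_k=\infty$ if there is none. With $r=\sqrt n$, define
\[
\mu(\rho)=\frac r{(r+1)(\rho+r)}\ ,\qquad\Phi(\rho)=(1-\mu(\rho))^2\qquad\text{for }\rho\in[0,\infty]\ .
\]
The function $\Phi$ is bounded, increasing and concave, because $1/\mu(\rho)$ is affine and at least $2$, and $(1-1/s)^2$ is increasing and concave for $s\ge2$. The factor in the theorem is $\Phi(n)$. We claim that
\begin{equation}\label{claim}
\limsup_{K\to\infty}\frac1{\beta_{K+1}}\sum_{k=1}^KA_k\Phi(\rho_k)\le\Phi(n)\ .
\end{equation}

Let $\pi_K$ be the probability measure with mass $1/\beta_{K+1}$ at $x_1$ and mass $A_k/\beta_{K+1}$ at $v_k$ for each $k\le K$. Its mean is $x_{K+1}$. Pass to a subsequence that realizes the limit superior and along which $\pi_K$ converges weakly to some $\pi$. The mean of $\pi$ is optimal, by \eqref{fgbound}. Let $P\subseteq Q$ be the convex hull of the support of $\pi$, and let $\Pi$ be the projection onto $P$.

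Proposition \ref{trace} gives a continuous function $\rho\ge0$ on $P$ with $\int\rho\,d\pi\le n$ and $\ell_{k+1}\le d_{k+1}\rho$ on $P$ for all $k$. By \eqref{twin}, we have $\rho_k\le\rho(\Pi v_k)$ whenever $M\ba_k+M\|\Pi v_k-v_k\|\le\epsilon$. The remaining indices have total mass tending to zero, since $\ba_k\to0$, $\beta_K\to\infty$ and $\pi(P)=1$. So the left side of \eqref{claim} is at most $\int\Phi(\rho)\,d\pi$, and Jensen's inequality proves the claim.

By \eqref{claim}, the partial sums of $A_k(\Phi(\rho_k)-\Phi(n)-\epsilon)$ are eventually nonpositive. Summation by parts against the nonincreasing sequence $\{\ba_k\}$ yields
\begin{equation}\label{abel}
\sum_{k=1}^KA_k\ba_k\Phi(\rho_k)\le(\Phi(n)+\epsilon)S_K+O(1)\ .
\end{equation}
Now apply \eqref{split} with $\mu=\mu(\rho_k)$. Since $\rho\mu(\rho)\le\frac r{r+1}$ and $\mu(\rho)\le\frac1{r+1}$, we obtain
\[
D_k/\ba_k-d_k\le\tfrac12C\ba_k\Phi(\rho_k)+\epsilon\ba_k+\tfrac r{r+1}(d_{k+1}-d_k)\ .
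\]
This also holds when $\rho_k=\infty$, where $\mu=0$. Use this inequality in \eqref{identity} for $k<K$, and use $D_K\le\frac12C\ba_K^2$ for the last term. The weights are nondecreasing, so $\sum_{k<K}A_k(d_{k+1}-d_k)\le A_Kd_K$. This is absorbed by the term $-A_Kd_K$ in \eqref{identity}. With \eqref{abel} we get
\[
\beta_{K+1}f(x_{K+1})\le\left(\tfrac12C(\Phi(n)+\epsilon)+\epsilon\right)S_K+\tfrac12CA_K\ba_K+O(1)\ .
\]
The last two terms are $o(S_K)$. Divide by $S_K/2$, let $K\to\infty$, and then let $\epsilon\to0$. \qed

\section{Consequences for Specific Step-size Sequences}\label{sec-steps}

Let $\overline\kappa_n$ and $\underline\kappa_n$ denote the factors multiplying $C_{h,Q}$ in Theorems \ref{upper} and \ref{lower}. The next two bounds follow by substituting the asymptotic value of $E_k$ into those theorems.

\subsection{The Standard and Warm-Start Step-sizes}
Let $\ba_k=\frac2{s+k+1}$ with $s>0$. The choice $s=1$ is the standard rule, and the static warm-start rule of \cite[Section 4]{fg} has this form. The sequence is regular. Here $\beta_{k+1}=\frac{(s+k)(s+k+1)}{s(s+1)}$ and $S_k\sim\frac{4k}{s(s+1)}$, so $E_k\sim2/k$.

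\begin{bound}
Fix $s>0$. Every problem in $\mathbb{R}^n$ satisfies $\limsup_k k\,(h^*-h(\lambda_k))\le2\overline\kappa_nC_{h,Q}$. For $n\ge n_0$, some problem in $\mathbb{R}^n$ with $C_{h,Q}>0$ and some starting point satisfy $\liminf_k k\,(h^*-h(\lambda_k))\ge2\underline\kappa_nC_{h,Q}$.
\end{bound}

\subsection{Simple Averaging}
The sequence $\ba_k=\frac1{k+1}$ is regular, with $A_k=1$, $\beta_k=k$ and $E_k\sim\ln(k)/(2k)$.

\begin{bound}
Under simple averaging, every problem in $\mathbb{R}^n$ satisfies
\[
h^*-h(\lambda_k)\le(\overline\kappa_nC_{h,Q}+o(1))\frac{\ln k}{2k}\ .
\]
For $n\ge n_0$, some problem in $\mathbb{R}^n$ with $C_{h,Q}>0$ and some starting point satisfy the reverse inequality with $\underline\kappa_n$ in place of $\overline\kappa_n$.
\end{bound}

The theorems apply equally to $\ba_k=\frac\ell{k+\ell}$ with $\ell\ge1$, and to $\ba_k=(k+1)^{-p}$ with $0<p\le1$.

\subsection{Constant Step-size}\label{sec-constant}
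The assumption $\ba_k\to0$ cannot be dropped from Theorem \ref{upper}. Let $H_r$ be the Huber function, given by $H_r(0)=0$ and $H_r'(z)=\max\{-r,\min\{r,z\}\}$. For a constant step-size $\ba\le\frac14$, take $r=\ba/(2-\ba)$ and minimize $u+H_r(z)$ over the triangle with vertices $(z,u)=(0,0)$ and $(\pm1,\ba/2)$.

At the point $(\pm r,\ba/2)$ the unique subproblem solution is $(\mp1,\ba/2)$, and the next iterate is $(\mp r,\ba/2)$. A run started there has gap above $\ba/2$ forever. On the other hand $E_k\to\ba/2$, and the curvature constant is at most $1+O(\ba)$ by Proposition \ref{huber}. So for small constant step-sizes, \eqref{fgbound} is asymptotically tight up to a factor $1-O(\ba)$ already in the plane.

\section{A Problem that Nearly Attains the Guarantee}\label{sec-lower}

In the triangle above, the method zigzags between two vertices of \emph{height} $u=\ba/2$. As the step-size decreases we need lower vertices. The difficulty is that the method would prefer these from the beginning.

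We therefore use $m$ different zigzags in turn. While zigzag $i$ is running, a small tilt of the gradient penalizes all vertices of type $i$ by about $\ba_k/2$. A second component of the gradient offsets the height of the vertices intended for the current step-size, so that lower vertices have no advantage. The tilt averages to zero over the $m$ types, which costs a fraction $1/m$ of the bound. Each type needs two dimensions, and everything else needs $O(\sqrt m\ln m)$ dimensions. This accounts for the term $2/n$.

Fix a regular step-size sequence. We call $\nabla f(x_k)^Tv$ the \emph{price} of $v$ at step $k$.

\subsection{From Approximate to Exact Subproblem Solutions}

The first result lets us settle near-ties among finitely many groups of points in any way we like.

\begin{proposition}\label{select}
Let $f=u+F$ on $\mathbb{R}^{n'}$, where $u$ is the last coordinate and $F$ is a convex function of the other coordinates, with Lipschitz gradient and $F\ge F(0)=0$. Let $V=V_1\cup\dots\cup V_N$ be a bounded subset of $\{u\ge0\}$ containing $0$, and let $C'$ be the curvature constant of $f$ on its closed convex hull. Let $\delta>0$, and let $k_0\ge2$ satisfy $\ba_{k_0}\le\frac12$.

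Suppose that $x_1=0$, $x_{k+1}=x_k+\ba_k(v_k-x_k)$, and $v_k=0$ for $k<k_0$. Suppose also that for every $k\ge k_0$:
\begin{itemize}
\item[(a)] $v_k$ is a point of least price in one of the groups, say $V_{c(k)}$, and
\item[(b)] the price of $v_k$ exceeds that of any point of $V$ by at most $\delta\ba_k$.
\end{itemize}
Then there are a problem in $\mathbb{R}^{n'+5}$ with $C_{h,Q}\le C'+21\delta N^2$ and a pre-start point such that all subproblems have unique solutions and $h^*-h(\lambda_k)\ge f(x_k)$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $\kappa=\delta N^2$. Choose nonnegative unit vectors $b_1,\dots,b_N\in\mathbb{R}^2$ at angular spacing $\pi/(2N)$, so that $b_c^Tb_{c'}\le1-N^{-2}$ for $c\ne c'$. Add two blocks of coordinates $p_0,p_1\in\mathbb{R}^2$, and add $\frac\kappa2(\|p_0\|^2+\|p_1\|^2)$ to the objective. Extend $v_k$ by placing
\[
-b_{c(k)}\ \text{ in block }k\bmod2\ \ (k\ge k_0)\ ,\qquad
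\tfrac{A_{k+1}}{A_k}b_{c(k+1)}\ \text{ in the other block}\ \ (k\ge k_0-1)\ ,
\]
with zeros otherwise. By \eqref{weights}, iterate $k\ge k_0$ holds $(A_k/\beta_k)b_{c(k)}$ in block $k\bmod2$ and zero in the other block. Note that $A_k/\beta_k\ge\ba_k$.

Compare the extended $v_k$ with the origin or with any extended $v_l$. If the competitor has $-b_{c(k)}$ in block $k\bmod2$, then it comes from $V_{c(k)}$ and (a) applies. Otherwise its price in the new coordinates is higher by at least $\kappa\ba_k/N^2=\delta\ba_k$, and (b) applies. For $k<k_0$ the price of a point is its height, and $v_k$ has height zero. So the extended $v_k$ always has least price. Since $A_{k+1}/A_k\le2$ for $k\ge k_0-1$, the new parts have norm at most $\sqrt5$, and the curvature constant grows by at most $20\kappa$.

To remove ties, add one more coordinate $\zeta$ and the term $\frac12\zeta^2$. Let $\zeta_1=\frac12\sqrt\kappa$. Choose $-\zeta_1\le\nu_1<\nu_2<\dots<0$ with $\sum_kA_k|\nu_k|<\zeta_1$, and set
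\[
\zeta_k=\frac1{\beta_k}\Big(\zeta_1+\sum_{l<k}A_l\nu_l\Big)\ ,\qquad
\psi_k=\sum_{l\ge k}\tfrac12(\zeta_l+\zeta_{l+1})(\nu_{l+1}-\nu_l)\ .
\]
The $\zeta_k$ are positive and strictly decreasing. Obtain $\tilde\lambda_k$ from the extended $v_k$ by setting $\zeta=\nu_k$ and adding $\psi_k$ to its height. Let $\lambda_1$ have $\zeta=\zeta_1$, and let $\lambda_0$ have $\zeta=-\zeta_1$ and $u=\zeta_1^2$, with all their other coordinates zero. Let $Q$ be the closed convex hull of $0$, $\lambda_0$, $\lambda_1$ and the points $\tilde\lambda_k$, $k\ge1$. Let $h$ be the negative of the enlarged objective, so that $h^*=0$.

At $\lambda_0$ the price is $u-\zeta_1\zeta$, which is minimized only at $\lambda_1$. At step $k\ge1$, the last modification adds $\zeta_k\nu_l+\psi_l$ to the price of $\tilde\lambda_l$. The increment of this quantity from $l$ to $l+1$ is
\[
\left(\zeta_k-\tfrac12(\zeta_l+\zeta_{l+1})\right)(\nu_{l+1}-\nu_l)\ ,
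\]
which is negative for $l<k$ and positive for $l\ge k$. The quantity tends to zero, so its value at $l=k$ is negative and lies below all other values by a positive margin. The corresponding quantities for $0$, $\lambda_0$ and $\lambda_1$ are nonnegative. By induction, $\tilde\lambda_k$ is the unique solution of subproblem $k$.

The term $\frac12\zeta^2$ adds at most $\kappa$ to the curvature constant. All our changes increase the objective values of the iterates.
\end{proof}

\subsection{The Points and the Objective Function}

Let $q\ge2$ be an integer, and set
\[
m=q(q+1)\ ,\qquad\eps=m^{-4}\ ,\qquad R=\lceil4\log_2(2/\eps)\rceil\ ,\qquad\hat e_i=e_i-e/m\in\mathbb{R}^m\ .
\]
Proposition \ref{matrix} provides vectors $c_i,\tau_i\in\mathbb{R}^{2q+1}$, $i=1,\dots,m$, such that
\begin{equation}\label{ctau}
\textstyle\sum_l\tau_l=0\ ,\qquad c_i^T\tau_l\le c_i^T\tau_i=1-1/m\ .
\end{equation}
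They have one further property. Let $\Lambda_i$ be the continuous function on $[0,m]$ with $\Lambda_i(0)=0$ and slope $M_{il}:=\mathbf 1[i=l]-1/m-c_i^T\tau_l$ on $[l-1,l]$. Then $\Lambda_i$ equals its maximum $\Lambda_i^*\ge0$ throughout $[i-1,i]$.

The variables are $x=(z,\theta,y,w,u)$, where $z,\theta\in\mathbb{R}^m$, $w\in\mathbb{R}^2$, $u\in\mathbb{R}$, and $y$ consists of $R$ blocks in $\mathbb{R}^{2q+1}$. We write $y_{[J]}$ for block number $J\bmod R$. For each type $i$ we define the following vectors, whose unlisted coordinates are zero:
\begin{itemize}
\item the two \emph{strokes}, with $z=\pm e_i$ and $\theta=\hat e_i$;
\item the \emph{return}, with $\theta=-\hat e_i/(m-1)$;
\item the two \emph{half strokes}, each the average of a stroke and the return;
\item for each integer $J\ge0$, the \emph{load} $(J,i)$, with $y_{[J]}=2^{-J/4}\tau_i$ and $u=(1-\eps)(1-\frac1m)2^{-J-1}$.
\end{itemize}
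A \emph{loaded stroke} is a stroke plus a load of the same type. To form $V$, take the zero vector and all strokes, loaded strokes, half strokes and returns, give them each of the four $w$-parts in $\{-1,1\}^2$, and include the origin as well. Loaded strokes that differ only in $J$ form one group. Every other point is a group by itself. Thus $N=28m+5$.

For $j\ge0$ put
\[
a_j=(1-\eps)^j\ ,\qquad\eta_j=a_j^{1/4}\ ,\qquad\sigma_j=a_j^{1/16}\ ,\qquad\bar w_j=(\sigma_j,\sigma_j^2)\ .
\]
Let $J=J(j)$ be the integer for which $p_j:=2^Ja_j\in(\frac12,1]$. Define the affine functions
\[
\xi_{j,i}(x)=\theta_i-\frac{2^{J/4}}{p_j}\,c_i^Ty_{[J]}-\eta_j\Lambda_i^*+\eps\left(2\sigma_jw_1-w_2-\sigma_j^2\right)\ .
\]
The last term equals $-\eps(\sigma_j-\sigma)^2$ at $w=(\sigma,\sigma^2)$. It is therefore nonpositive on the convex hull of this parabola.

Let $\chi$ vanish on $(-\infty,1]$ and have derivative $\chi'(s)=\min\{s-1,1\}$ for $s\ge1$. For a large integer $j_0$, define
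\[
f(x)=u+\sum_{i=1}^mH_{a_{j_0}}(z_i)+\sum_{j\ge j_0}\sum_{i=1}^m\tfrac12\eps a_j\eta_j\,\chi\!\left(\frac{\xi_{j,i}(x)}{\eps\eta_j}\right)\ .
\]
We call the terms of the double sum \emph{hinges}. Hinge $(j,i)$ has gradient $\frac12a_jt\,\nabla\xi_{j,i}$, where $t\in[0,1]$ is its \emph{activation}. The activation is $0$ if $\xi_{j,i}\le\eps\eta_j$ and is $1$ if $\xi_{j,i}\ge2\eps\eta_j$.

Until the proof of Theorem \ref{lower} below, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$ with $m$ and the step-sizes fixed, uniformly in $j_0\le j$. We take $j_0$ so large that all the estimates apply to every $j\ge j_0$.

Every hinge vanishes at the origin together with its gradient. The gradient of hinge $(j,i)$ has Lipschitz constant $O(a_j\eta_j^{-1}a_j^{-1/2})=O(a_j^{1/4})$. These constants are summable, and their sum tends to zero as $j_0\to\infty$. So $f$ has the form required in Proposition \ref{select}. The set $V$ does not depend on $j_0$, and hence by Proposition \ref{huber} we may assume that
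\begin{equation}\label{curv}
C'\le1+m^{-2}\ .
\end{equation}

\subsection{The Sequence of Subproblem Solutions}

We now prescribe the points $v_k$. Their prices are checked afterwards.

\emph{Epoch} $j$ consists of the steps with $a_{j+1}<\ba_k\le a_j$. Let $k_0$ be the first step of epoch $j_0$, and set $x_1=0$ and $v_k=0$ for $k<k_0$. Suppose that $k$ and $k'$ begin epochs $j$ and $j+1$. Then $\ba_{k'}/\ba_k=1-\eps+o(1)$ and $A_{k'}\ge A_k$. Hence the total weight of epoch $j$ satisfies
\begin{equation}\label{epoch}
\beta_{k'}-\beta_k\ge\tfrac12\eps\beta_{k'}\ .
\end{equation}

\paragraph{The coordinates $w$.}
These follow a target point. At the beginning of epoch $j$, the target moves along the segment from $\bar w_{j-1}$ (from $0$ if $j=j_0$) to $\bar w_j$, covering distance $\ba_k/4$ in step $k$ until it arrives. It then stays at $\bar w_j$. The step-sizes in this \emph{transit} sum to $O(\sigma_j)$. So the transit has weight $o(\beta_k)$ and ends within the epoch.

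Each $w$-coordinate of $v_k$ is $+1$ if that coordinate of $x_k$ is below the target, and $-1$ otherwise. Then each coordinate stays within $2\ba_k$ of the target. Indeed, it moves in the direction of the target by between $\frac34\ba_k$ and $\frac54\ba_k$, so the next error is at most $\frac32\ba_k\le2\ba_{k+1}$.

\paragraph{Cycles.}
After the transit we perform as many complete \emph{cycles} as fit in the epoch. Outside cycles, $v_k$ is zero except for its $w$-part.

At step $k$, let $W_{J,i}$ be the total weight of the earlier steps that carried load $(J,i)$. Let $\Theta_i$ be the weighted sum, over the earlier steps of type $i$, of the coefficient of $\hat e_i$. By \eqref{weights}, the iterate $x_k$ satisfies
\begin{equation}\label{state}
\beta_k\theta=\sum_i\Theta_i\hat e_i\ ,\qquad
\beta_ky_{[J]}=\sum_{J'\equiv J\ (\mathrm{mod}\ R)}2^{-J'/4}\sum_iW_{J',i}\tau_i\ .
\end{equation}
We keep reference levels $L$ and $L_J$, all initially zero. For a cycle in epoch $j$, let $J=J(j)$, let $U$ be $\eta_j$ times the value of $\beta_k$ at its first step, and write
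\[
\omega_i=\frac{W_{J,i}-L_J}{p_jU}\ ,\qquad g_i=\frac{\Theta_i-L}U-\omega_i\ .
\]
The cycle consists of phases $i=1,\dots,m$. Phase $i$ uses points of type $i$ as follows:
\begin{enumerate}
\item Take one half stroke.
\item Take strokes until $\omega_i\ge1$. Add the load $(J,i)$ exactly when $g_i>3\eps$.
\item Take one half stroke.
\item Take returns until $g_i\le0$.
\end{enumerate}
The signs $s_k$ of the $z$-parts alternate throughout parts 1--3, and the first sign is specified below. After the cycle, $L$ increases by $U$ and $L_J$ increases by $p_jU$.

Suppose that all $\omega_i$ and $g_i$ are $o(1)$ when the cycle begins. While $\beta_k$ stays below twice its initial value, each step changes them by $O(A_k/U)=O(a_j^{3/4})$. An unloaded stroke increases $g_i$ and leaves $\omega_i$ unchanged. A loaded stroke increases $\omega_i$ and, since $p_j\le1$, does not increase $g_i$. So $g_i$ rises to $3\eps$, remains at $3\eps+o(1)$ while $\omega_i$ rises to $1$, and then falls to $0$.

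The strokes of a phase therefore have weight $(1+3\eps+o(1))U$, and its returns have weight $(3\eps(m-1)+o(1))U$. Thus
\begin{equation}\label{phase}
\text{a phase has weight }(1+3m\eps+o(1))U,\text{ of which }(p_j+o(1))U\text{ is loaded.}
\end{equation}
In particular, $\beta_k$ and $A_k$ change by a factor $1+O(\eta_j)$ over the cycle.

Each stopping rule overshoots by at most one step. Since the weights are nondecreasing, at every step outside cycles we have
\begin{equation}\label{balance}
|\Theta_i-L|\le2A_k\ ,\qquad|W_{J',i}-L_{J'}|\le A_k\qquad\text{for all }i\text{ and }J'\ .
\end{equation}
This shows by induction that the $\omega_i$ and $g_i$ are $o(1)$ at the start of every cycle. For $J'\ne J$, the second inequality also holds during cycles. As $\sum_i\hat e_i=0$ and $\sum_i\tau_i=0$, \eqref{state} gives
\begin{equation}\label{sizes}
\theta,\ y=O(a_j)\ \text{ outside cycles,}\qquad
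\theta=O(a_j^{1/4}),\ \ y=O(a_j^{1/2})\ \text{ during cycles.}
\end{equation}

\paragraph{The coordinates $z$.}
Let $k_1$ and $k_2$ be the steps at which phase $i$ takes its half strokes, and let $Z$ be the value of $\beta_kz_i$ at $k=k_1$. Because the signs alternate, $x_k$ satisfies
\[
\beta_kz_i=Z+\frac12\sum_{l=k_1}^{k-1}s_l(A_l-A_{l+1})-\frac12s_kA_k\qquad\text{for }k_1<k\le k_2\ .
\]
The sum has absolute value at most $A_k-A_{k_1}=o(A_k)$. The half stroke at step $k_2$ cancels the last term. The index $k_2$ does not depend on the signs, so we can choose $s_{k_1}$ to make the product of $Z$ and the final sum nonpositive. By induction over the phases of type $i$, we then always have $|Z|\le\eps A_{k_1}$, and the same bound holds between these phases. Consequently
\begin{equation}\label{zig}
|z_i+\tfrac12s_ka_j|\le2\eps a_j\ \text{ if }k_1<k\le k_2\text{ in a phase of type }i\ ,\qquad|z_i|\le2\eps a_j\ \text{ otherwise.}
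\end{equation}
In particular $|z_i|\le a_{j_0}$, so the $z$-component of $\nabla f(x_k)$ is $z$.

\subsection{Verification of the Prices}

Consider a step $k$ in epoch $j$. Call hinge $(l,i)$ \emph{remote} if $a_l<a_j^{5/4}$.

\begin{proposition}\label{hinges}
The remote hinges together contribute $o(a_j)$ to the $\theta$- and $w$-components of $\nabla f(x_k)$, and $o(a_j^{3/4})$ to its $y$-component. All other hinges have activation $0$, except possibly hinge $(j,i)$ during phase $i$. That hinge has activation $0$ at the first half stroke. It has activation $1$ at every loaded stroke and at the second half stroke.
\end{proposition}

\begin{proof}
Summing geometric series bounds the remote contributions by $O(a_j^{5/4})$ and $O(a_j^{15/16})$ respectively. Now let $a_l\ge a_j^{5/4}$, so that the coefficients of $y$ in $\xi_{l,i}$ are $O(a_j^{-5/16})$.

Outside cycles, the $w$-term of $\xi_{l,i}$ is at most $O(a_j)$. By \eqref{sizes}, $\xi_{l,i}\le O(a_j^{11/16})$, which is less than $\eps a_j^{5/16}\le\eps\eta_l$. During cycles we have $w=\bar w_j+O(a_j)$, so for $l\ne j$,
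\[
\xi_{l,i}\le O(a_j^{3/16})-\eps(\sigma_l-\sigma_j)^2<0\ ,
\]
because $(\sigma_l-\sigma_j)^2$ is at least a fixed positive multiple of $a_j^{1/8}$.

It remains to treat the hinges $(j,i')$ during phase $i$. Loads with $J'\ne J$ contribute $O(a_j^{3/4})=o(\eta_j)$ to $\xi_{j,i'}$, by \eqref{balance}. The $w$-term is $O(a_j)$, and $U/\beta_k=(1+o(1))\eta_j$. So \eqref{state} gives
\[
\frac{\xi_{j,i'}}{\eta_j}=\left(\sum_lM_{i'l}\,\omega_l-\Lambda_{i'}^*\right)+g_{i'}-\frac1m\sum_lg_l+o(1)\ .
\]
Up to $o(1)$, we have $\omega_l=1$ for $l<i$, $\omega_l=0$ for $l>i$, $\omega_i\in[0,1]$, $g_i\ge0$, and $g_l=0$ for $l\ne i$. The sum in parentheses is therefore within $o(1)$ of a value of $\Lambda_{i'}$ on $[i-1,i]$. Hence $\xi_{j,i'}\le o(\eta_j)$ for $i'\ne i$, while
\[
\xi_{j,i}/\eta_j=(1-1/m)g_i+o(1)\ .
\]
At the first half stroke $g_i=o(1)$. At loaded strokes and at the second half stroke $g_i=3\eps+o(1)$. Since $3(1-1/m)>2$, the result follows.
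\end{proof}

\begin{proposition}\label{prices}
The sequence $\{v_k\}$ satisfies (a) and (b) of Proposition \ref{select} with $\delta=10\eps$.
\end{proposition}

\begin{proof}
During phase $i$, let $t$ be the activation of hinge $(j,i)$. Outside cycles, take $t=0$ and any $i$.

We start with the loads. Put $\nu=2^{J-J'}$. By Proposition \ref{hinges}, the price of load $(J',i')$ is $(1-\frac1m)2^{-J-1}$ times
\begin{equation}\label{load}
(1-\eps)\nu-t\,\mathbf 1[J'\equiv J\ (\mathrm{mod}\ R)]\,\frac{c_i^T\tau_{i'}}{c_i^T\tau_i}\,\nu^{1/4}+o(1)\,\nu^{1/4}\ ,
\end{equation}
where the $o(1)$ is uniform in $J'$. Using \eqref{ctau}, we distinguish four cases.
\begin{itemize}
\item If $J'=J$, then \eqref{load} is at least $-\eps-o(1)$. It equals $-\eps+o(1)$ when $t=1$ and $i'=i$.
\item If $J'\not\equiv J$, it is at least $-o(1)$, since $\nu^{1/4}\le1+\nu$.
\item If $J'\equiv J$ and $J'>J$, it is at least $-\eps/2-o(1)$, since $\nu^{1/4}\le2^{-R/4}\le\eps/2$.
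\item If $J'\equiv J$ and $J'<J$, it is positive, since $\nu\ge2^R$.
\end{itemize}
A load is used only when $t=1$. It is then the cheapest load of its type, and its price is negative. This proves (a), because all other groups are singletons. Moreover, in units of $a_j/2$, no load ever has price below $-3\eps$.

Next consider points without loads. Let $\iota=1$ if $k_1<k\le k_2$ in the current phase, and $\iota=0$ otherwise. By \eqref{zig} and Proposition \ref{hinges}, the prices in units of $a_j/2$ are within $7\eps$ of the following nominal values. (The $z$-part contributes an error of at most $4\eps$, the $w$-part at most $2\eps$, and the remote hinges $o(1)$.)
\begin{center}
\begin{tabular}{|l|c|}\hline
Point & Nominal price\\ \hline
stroke of type $i$ with the prescribed sign & $-\iota+t-t/m$\\
stroke of type $i$ with the opposite sign & $\iota+t-t/m$\\
strokes of other types, and the return of type $i$ & $-t/m$\\
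other returns, and zero & nonnegative\\ \hline
\end{tabular}
\end{center}
The nominal price of a half stroke is the average of those of its stroke and return.

The chosen point always has least nominal price. Outside cycles and at step $k_1$ we have $t=\iota=0$, and all nominal prices vanish. For $k_1<k<k_2$ the prescribed stroke is cheapest, since $\iota=1\ge t$. At step $k_2$ we have $t=\iota=1$, so this stroke ties with the return and their average is cheapest. For the rest of the phase $\iota=0$, and the return is cheapest.

Hence the price of $v_k$ exceeds that of any point of $V$ by at most $(7+7+3)\eps a_j/2\le10\eps\ba_k$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lower}:}
Let $u(v)$ denote the height of $v$. By \eqref{weights},
\[
\beta_{K+1}f(x_{K+1})\ge\sum_{k\le K}A_k\,u(v_k)\ .
\]
By \eqref{phase} and $p_j2^{-J}=a_j$, a phase in epoch $j$ contributes $(1+o(1))(1-\eps)(1-\frac1m)Ua_j/2$ to the right side. Since $\ba_k\le a_j$, this is at least $\Gamma-o(1)$ times the contribution of the same steps to $S_K/2$, where
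\[
\Gamma=\frac{(1-\eps)(1-1/m)}{1+3m\eps}\ .
\]

Now consider the steps $k\le K$ that are not in a cycle completed by step $K$. Within one epoch they consist of the transit and at most one cycle's weight. By \eqref{epoch}, they carry a vanishing fraction of the weight of each finished epoch. In the current epoch they carry weight $o(\beta_{K+1})$. Step-sizes within an epoch differ by a bounded factor, $S_K\to\infty$, and $S_K\ge\ba_K(\beta_{K+1}-1)$. So these steps, and those before $k_0$, contribute $o(S_K)$ to $S_K$ as $K\to\infty$. Therefore
\[
\liminf_{K\to\infty}f(x_{K+1})/E_K\ge\Gamma\ .
\]

Apply Proposition \ref{select}, using Proposition \ref{prices} and \eqref{curv}. From here on the implied constants are absolute. We obtain a problem with unique subproblem solutions, in dimension
\[
2m+R(2q+1)+8=2m+O(\sqrt m\ln m)\ ,
\]
with $C_{h,Q}\le1+m^{-2}+210\eps(28m+5)^2=1+O(m^{-2})$. Its gap ratio has limit inferior at least $\Gamma=1-1/m-O(m^{-3})$. In particular $C_{h,Q}>0$, by \eqref{fgbound}.

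Given a large $n$, choose the largest $q$ for which this dimension is at most $n$, and fill the remaining coordinates with zeros. Then $m=n/2-O(\sqrt n\ln n)$, and
\[
\frac\Gamma{C_{h,Q}}\ge1-\frac1m-O(m^{-2})\ge1-\frac2n-O\!\left(\frac{\ln n}{n^{3/2}}\right)\ ,
\]
which completes the proof. \qed

\section{Summary/Conclusions}

For regular step-sizes and a fixed problem in $\mathbb{R}^n$ with Lipschitz gradient, the bound of \cite{fg} on the optimality gap can asymptotically be multiplied by $1-2/n+O(n^{-3/2}\ln n)$, and by nothing smaller. In large fixed dimension, the rate $1/k$ of the standard rule and the rate $\ln(k)/k$ of simple averaging are therefore both attained, with nearly the constants given in \cite{fg}.

Theorem \ref{upper} does not say how many iterations pass before the improvement appears. The problem in Theorem \ref{lower} is built for the given step-sizes and has infinitely many extreme points, so it says nothing about polytopes or adaptive step-size rules. We have not tried to make $n_0$ small. The exact constant in each dimension remains open, as does the least dimension in which simple averaging needs the full logarithm.

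\appendix
\section{Appendix}

\begin{proposition}\label{regular}
A regular sequence has the following properties:
\begin{itemize}
\item[(i)] $\ba_{k+1}/\ba_k\to1$, and $1\le A_{k+1}/A_k\le1/(1-\ba_{k+1})$;
\item[(ii)] $\beta_k\to\infty$, $S_k\to\infty$ and $E_k\to0$;
\item[(iii)] $S_k\ge\ba_k(\beta_{k+1}-1)$, and $A_k\ba_k=o(S_k)$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) follows from $1\le\ba_k/\ba_{k+1}\le1+\ba_k$ and $A_{k+1}/A_k=(1/\ba_k)/(1/\ba_{k+1}-1)$. Hence $\beta_{k+1}=1+\sum_{i\le k}A_i\ge1+kA_1$. Also $S_k\ge A_1\sum_{i\le k}\ba_i$, which diverges since $1/\ba_i\le1/\ba_1+i-1$. The number $2E_k$ is a weighted average of $0,\ba_1,\dots,\ba_k$ in which each fixed term has vanishing weight, so it tends to zero. Finally, (iii) follows from the monotonicity of the step-sizes and $A_k\ba_k=\ba_k^2\beta_{k+1}$.
\end{proof}

The next proposition is an averaged relative of the classical fact that the Minkowski asymmetry of a convex body in $\mathbb{R}^n$ is at most $n$; see \cite{grunbaum}.

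\begin{proposition}\label{trace}
Let $\pi$ be a compactly supported probability measure on $\mathbb{R}^n$ with mean $\bar x$, and let $P$ be the convex hull of its support. There is a continuous $\rho:P\to[0,\infty)$ with $\int\rho\,d\pi\le n$ and the following property. If $d\ge0$ and $\ell$ is affine with $\ell(\bar x)\le0$ and $\ell\ge-d$ on $P$, then $\ell\le d\rho$ on $P$.
\end{proposition}
\begin{proof}
Translate so that $\bar x=0$, and work in the linear span of $P$. There $0$ is an interior point of $P$, so
\[
P^*=\{g:\ g^Tv\ge-1\text{ for all }v\in P\}
\]
is compact and convex, with $0$ in its interior. Let $\rho(v)=\max_{g\in P^*}g^Tv$. For $\ell$ as in the statement and any $d'>d$, the linear part of $\ell$ lies in $d'P^*$. Letting $d'\downarrow d$ gives $\ell\le d\rho$.

Let $g(v)$ be the maximizer of least norm in the definition of $\rho(v)$, which is a Borel function of $v$. Consider the affine map
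\[
g'\longmapsto\int(1+v^Tg')\,g(v)\,d\pi(v)\ .
\]
For $g'\in P^*$, the factor $1+v^Tg'$ is nonnegative on $P$ and has integral one. So the map sends $P^*$ into itself. Its linear part $\int g(v)v^Td\pi(v)$ therefore has bounded powers, and all its eigenvalues have modulus at most one. Its trace is $\int\rho\,d\pi$, which is thus at most $n$.
\end{proof}

\begin{proposition}\label{huber}
For $0<r<\frac14$, the function $\sum_{i=1}^mH_r(z_i)$ has curvature constant at most $\hat C=(1+r\sqrt m)^2/(1-4r)^2$ on the unit $\ell_1$-ball.
\end{proposition}
\begin{proof}
Let $z$ and $v$ lie in the ball, and let $\varphi(t)$ be the value of the function at $z(t)=z+t(v-z)$. Since $v-z=(v-z(t))/(1-t)$, for almost every $t\le4r$ we have
\[
\varphi''(t)=\sum_{i:\,|z_i(t)|<r}\frac{(v_i-z_i(t))^2}{(1-t)^2}\le\hat C\ .
\]
For $t\ge4r$ we have $\varphi'(t)-\varphi'(0)\le2r\|v-z\|_1\le t$. So $\varphi'(t)-\varphi'(0)\le\hat Ct$ on $[0,1]$, and integration gives the result.
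\end{proof}

\begin{proposition}\label{matrix}
For $m=q(q+1)$ with $q\ge2$, there are $c_i,\tau_i\in\mathbb{R}^{2q+1}$ that satisfy \eqref{ctau} and for which each $\Lambda_i$ is maximal throughout $[i-1,i]$.
\end{proposition}
\begin{proof}
Split $1,\dots,m$ into $q+1$ consecutive blocks of length $q$. Let $b(i)$ be the number of the block containing $i$, taken modulo $q+1$, and let $r(i)$ be the position of $i$ in its block. Define
\[
T_{il}=\mathbf 1[r(l)=r(i)]-\mathbf 1[b(l)=b(i)-1]-1/m\ .
\]
Each row sums to $(q+1)-q-1=0$, and $T_{il}\le T_{ii}=1-1/m$. The rows lie in the span of the $q$ position indicators and the $q+1$ block indicators, so $T$ has rank at most $2q+1$. Embed its column space isometrically in $\mathbb{R}^{2q+1}$. Let $\tau_l$ be the $l$th column, and let $c_i$ be the projection of $e_i$ onto the column space. Then $c_i^T\tau_l=T_{il}$, and \eqref{ctau} holds.

The slopes of $\Lambda_i$ are $M_{il}=\mathbf 1[i=l]-\mathbf 1[r(l)=r(i)]+\mathbf 1[b(l)=b(i)-1]$. They sum to zero, so $\Lambda_i$ extends periodically. They vanish on block $b(i)$, are nonpositive on the next $q-1$ blocks in cyclic order, and are nonnegative on block $b(i)-1$. Hence $\Lambda_i$ is maximal on all of block $b(i)$.
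\end{proof}

\end{document}
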